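\documentclass[aps,onecolumn]{revtex4-1}
\usepackage{hyperref}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bx}{\mathbf x}
\newcommand{\bt}{\mathbf t}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\sm}{\setminus}
\newcommand{\Pg}{\Phi_{\rm g}}

\begin{document}

\title{The optimum of the multi-stage stochastic independent set problem\\ on random graphs of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine to leading order the optimal value of the $K$-stage stochastic maximum weight independent set problem on Erd\H{o}s--R\'enyi graphs with average degree $c\to\infty$ and edge probability bounded away from one. The graph is known in advance, i.i.d.\ node weights are revealed in $K$ stages of comparable size, and computation is unlimited. Under a tail condition that covers bounded, Gaussian and exponential weights, the value is given by a one-dimensional variational problem. For a fixed weight law on $[0,1]$ with supremum $1$ and mean $p$, we obtain the full phase diagram in $p$ and $\log K/\log c$. In units in which the sequential greedy algorithm achieves $1$ and the offline optimum is $2$, the value for $K\ge c$ is $\max\{1,2p\}$. Thus, if $K\geq c$ and each node is available with a fixed probability at most $1/2$, no policy at all asymptotically beats the greedy algorithm: the conjectured algorithmic threshold of the deterministic problem is the true optimum of the stochastic one.
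\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

A decision taken before all the data are in should be judged against the best rule that obeys the same restriction. In multi-stage stochastic optimization this benchmark is a nested sequence of expectations and maxima, one pair for each stage. It is PSPACE-hard to compute in general \cite{Pap}, and for online bipartite matching it is PSPACE-hard even to approximate within some constant factor \cite{PPSW}. Algorithms are therefore usually compared with the offline optimum, which is computed in hindsight and may be out of reach for every policy.

Altarelli, Braunstein, Ramezanpour and Zecchina \cite{ABRZ,prl} proposed to evaluate the benchmark on random graphs by the cavity method. One of their two test problems is the stochastic independent set problem: the graph is known, the node weights are revealed in stages, and the nodes of each stage must be accepted or rejected before the next stage is seen. For $K$ stages their messages are nested $K$ times, and they judged an exact treatment to be nearly impossible for large $K$. They used a heuristic instead, and compared it numerically with a simpler rule and with the offline optimum. This left two questions open. What is the true optimum, and how far from it are message passing algorithms?

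Much is known when there is no uncertainty. Let $s$ be the typical size of the independent set found by the sequential greedy algorithm, which accepts each node that has no accepted neighbor. For $1\ll c\ll N$, with $N$ nodes and average degree $c$, we have $s\sim N\log c/c$. The largest independent set has size about $2s$ \cite{GM,Frieze}, and Karp asked whether $(1+\varepsilon)s$ can be reached efficiently \cite{Karp}. On sparse graphs, overlap gap arguments \cite{GS} exclude this for local algorithms \cite{RV} and for low-degree polynomials \cite{Wein}. The closest result to ours is due to Gamarnik, K{\i}z{\i}lda\u{g} and Warnke \cite{GKW}; see also \cite{DKM,DDKMS}. They exclude it for online algorithms that see few of the future edges, and show on dense graphs that the barrier falls once more look-ahead is allowed. All these bounds restrict either the form of the algorithm or its access to the graph, so none of them applies to the optimal policy of \cite{ABRZ}. For random weights, the offline value is known at small degree \cite{GNS}. The model with a known graph and weights revealed online has been studied through competitive ratios on graphs of bounded inductive independence \cite{Gobel}.

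In this work we answer both questions to leading order as $c\to\infty$, for any number of stages of comparable size and for i.i.d.\ weights with regular tails. The result is simplest for weights in $\{0,1\}$ with a fixed mean $p>0$ and for $K\ge c$. Two policies are then obvious. The greedy algorithm collects $s$. Committing in advance to a maximum independent set collects $2ps$. We prove that no policy asymptotically beats the better of the two. The case $p=1/2$ simulated in \cite{ABRZ} is exactly critical. With fewer stages two more phases appear, and in one of them the optimal policy combines nodes whose weights it has seen with nodes chosen blindly.

The same proof gives an unconditional statement about Karp's problem. Suppose that the nodes of $G(N,1/2)$ arrive one at a time, and that the algorithm is told the whole graph in advance, except for a random fraction $\kappa=o(1)$ of the edges, each of which is revealed when both of its ends have arrived. If $\kappa\log N\to\infty$, then no algorithm, whatever its running time, gets $(1+\varepsilon)\log_2N$ nodes with probability bounded away from zero.

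The difficulty in these bounds is that a policy can steer toward parts of the graph that are atypically favorable. Our main tool is a closure lemma: every small set of nodes lies in a set, larger by a constant factor, outside which first-moment estimates hold. Its proof counts long chains of extensions, an idea that comes from the many-copy first moments of \cite{RV,Wein} and is related to the branching argument of \cite{HS}. Here it is applied to a single graph, and no stability of the policy is needed. We also use the container method of Kleitman and Winston \cite{KW,Samotij} and, for the lower bound, Frieze's combination of a second moment with concentration \cite{Frieze}.

Section \ref{sec:def} defines the problem and Section \ref{sec:results} states the results. Section \ref{sec:approach} develops the closure method, and Section \ref{sec:proofs} uses it to prove the theorems. Section \ref{sec:comparison} compares the optimum with local algorithms and with a heuristic from \cite{ABRZ}.

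\section{Problem definition}\label{sec:def}

Let $G$ be the Erd\H{o}s--R\'enyi graph on $V=\{1,\dots,N\}$ with edge probability $q=c/N$. The nodes are partitioned into nonempty stages $V_1,\dots,V_K$, independently of $G$. They carry i.i.d.\ weights $t_i\ge0$, independent of the graph and the stages, and we write $t(Y)=\sum_{i\in Y}t_i$.

A \emph{policy} knows $G$, the stages and the law of the weights, and may be randomized. At stage $l$ it sees $\bt_l=(t_i)_{i\in V_l}$ and irrevocably chooses $\bx_l\in\{0,1\}^{V_l}$. The selected set $I=\{i:x_i=1\}$ must be independent. The optimal expected weight is
\begin{equation}\label{eq:W}
W^*(G)=\E_{\bt_1}\max_{\bx_1}\ \E_{\bt_2}\max_{\bx_2}\cdots\E_{\bt_K}\max_{\bx_K}\ \sum_it_ix_i ,
\end{equation}
with the maxima restricted to independent sets. The offline problem is the case $K=1$.

We take limits along any sequence of parameters satisfying the three assumptions below. By a diagonal argument this includes the iterated limit $N\to\infty$, then $c\to\infty$. ``With high probability'' (w.h.p.) means with probability tending to one.

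\smallskip\noindent\textbf{(G)} We have $c\to\infty$, and $q$ is bounded away from $1$. The unit of size is
\begin{equation}
s=\frac{\log c}{-\log(1-q)},\qquad\text{so that}\quad(1-q)^s=1/c .
\end{equation}

\noindent\textbf{(S)} For some $\gamma\in[0,1]$, we have $\max_l|V_l|\le Nc^{-\gamma+o(1)}$. If $\gamma<1$, we also have $\min_l|V_l|\ge Nc^{-\gamma-o(1)}$.

\smallskip
For $K$ stages of equal size, (S) holds with $\gamma=\lim\min\{1,\log K/\log c\}$ when this limit exists. By Chernoff's bound the same is true w.h.p.\ when nodes are assigned to stages uniformly at random, as in \cite{ABRZ}, and empty stages are dropped. One node per stage gives $\gamma=1$.

Write $t_i=Q(U_i)$, where the $U_i$ are i.i.d.\ uniform on $(0,1)$ and $Q$ is nonincreasing and may depend on $N$. We let the policy see $U_i$ along with $t_i$, which amounts only to randomization.

\smallskip\noindent\textbf{(W)} There is a continuous function $\psi$ on $[0,1]$ such that $Q(c^{-u})\to\psi(u)$ for each $u\in(0,1]$. Moreover $\E t_i\to p$ and $\E[t_i\ind\{U_i<1/c\}]=o(\log c/c)$.

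\smallskip
The function $\psi$ is nondecreasing, and $p\le\psi(0)$. A fixed law on $[0,1]$ with essential supremum $1$ has $\psi\equiv1$; we call this the \emph{bounded case}. Positive parts of standard Gaussians, divided by $\sqrt{2\log c}$, have $\psi(u)=\sqrt u$ and $p=0$. Standard exponentials divided by $\log c$ have $\psi(u)=u$ and $p=0$.

\section{The optimal value: greedy moves and jumps}\label{sec:results}

For $0\le u\le1+\gamma$ put
\begin{equation}
\psi_\gamma(u)=\begin{cases}p& u<\gamma,\\ \psi(u-\gamma)&u\ge\gamma.\end{cases}
\end{equation}
We consider two kinds of \emph{moves} from a level $a\ge0$ to a level $a'>a$.
\begin{enumerate}
\item A \emph{greedy move} requires $a'\le1$. Its gain is $\int_a^{a'}\psi(1-z)\,dz$.
\item A \emph{jump} is specified by a nonincreasing function $u:(a,a')\to[0,1]$ such that
\begin{equation}\label{eq:jump}
\int_a^y\big(1-z-u(z)\big)\,dz\ge0\qquad\text{for all }y\in[a,a'].
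\end{equation}
Its gain is $\int_a^{a'}\psi_\gamma(u(z))\,dz$.
\end{enumerate}
Condition (\ref{eq:jump}) forces $a<1$, $a'\le2-a$ and $u(z)<1$. A \emph{schedule} is a finite sequence of consecutive moves starting at level $0$. Only its last move can end at a level $\geq1$. We define
\begin{equation}
\Phi=\sup\{\text{total gain of a schedule}\},\qquad \Pg=\int_0^1\psi(u)\,du\le\Phi .
\end{equation}

The interpretation is as follows. Once $zs$ nodes are fixed, about $sc^{1-z}$ nodes remain compatible with them, so a further node carries entropy $1-z$ in units of $\log c$. Asking it to have weight $\psi(r)$ costs entropy $r$. A greedy move spends the entropy as it comes. A jump chooses many nodes at once, and can use the entropy of some of them to pay for the others. But each of these nodes must either belong to the current stage, which costs $\gamma$ more, or be chosen blindly, in which case it is worth $p$.

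\begin{theorem}\label{thm:main}
Under (G), (S) and (W), $W^*(G)/s\to\Phi$ in probability. Moreover, for each $\varepsilon>0$, every sequence of policies has $t(I)\le(\Phi+\varepsilon)s$ w.h.p., and some sequence of policies has $t(I)\ge(\Phi-\varepsilon)s$ w.h.p.
\end{theorem}

\begin{theorem}\label{thm:explicit}
(a) If $\psi\equiv1$, then $\Phi=\max\{1,F\}$, where
\begin{equation}\label{eq:phase}
F=\max_{0\le\phi\le1}2(1-\gamma\phi)\big(p+(1-p)\phi\big)=
\begin{cases}
2(1-\gamma)&\gamma\le\frac{1-p}{2-p},\\[4pt]
\dfrac{(1-p+\gamma p)^2}{2\gamma(1-p)}&\frac{1-p}{2-p}<\gamma<\frac{1-p}p,\\[10pt]
2p&\gamma\ge\frac{1-p}p .
\end{cases}
\end{equation}
In particular, $\Phi=\Pg=1$ if and only if
\begin{equation}\label{eq:gammac}
p\le\frac12\qquad\text{and}\qquad\gamma\ge\frac{1-p}{1-p+\sqrt{1-2p}} .
\end{equation}
(b) If $\gamma=1$, then $\Phi=\int_0^1\max\{\psi(u),2p\}\,du$.

\noindent(c) If $\gamma=0$ and $\psi$ is concave, then $\Phi=\max_{0\le b\le2}b\,\psi(1-b/2)$.
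\end{theorem}

In (a), $\phi$ is the fraction of the planned set taken from the first stage. The three lines of (\ref{eq:phase}) correspond to $\phi=1$, $0<\phi<1$ and $\phi=0$. For $p=1/2$ the value is $2(1-\gamma)$ up to $\gamma=1/3$ and $(1+\gamma)^2/(4\gamma)$ afterwards. For Gaussian weights it falls from $4/(3\sqrt3)$ offline to the greedy value $2/3$ at $\gamma=1$. For exponential weights the offline and greedy values are both $1/2$, so the number of stages is irrelevant.

We also treat two variants.

\begin{theorem}\label{thm:variants}
Assume (G) and (W).

\noindent(a) Suppose that the nodes are inspected one at a time, in an order that the policy chooses adaptively. Then Theorem \ref{thm:main} holds with $\gamma=1$.

\noindent(b) In the setting of Theorem \ref{thm:main} or of (a), let $G'$ be an independent Erd\H{o}s--R\'enyi graph on $V$ with edge probability $\kappa q$, where $\kappa\to0$ and $\kappa\log c\to\infty$. Suppose that the status of a pair in $G'$ is revealed only when both of its nodes have arrived, and that $I$ must be independent in $G\cup G'$. Then Theorem \ref{thm:main} holds with $p$ replaced by $0$ in the definition of $\psi_\gamma$. For unit weights the value is $\max\{1,2-2\gamma\}$.
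\end{theorem}

The scale of $\kappa$ in (b) is sharp. If $\kappa\log c\to0$, a maximum independent set of $G$ spans $o(s)$ edges of $G'$, so the value for unit weights is $2$.

\section{First-moment approach: passing to closed sets}\label{sec:approach}

The upper bound in Theorem \ref{thm:main} is obtained in four steps.
\begin{enumerate}
\item We stop the policy at a bounded number of checkpoints. At each one we enclose the nodes selected so far in a \emph{closed} set of $O(s)$ nodes.
\item We show that the nodes selected outside the current closed set obey the first-moment bound, which is an approximate form of (\ref{eq:jump}).
\item We show that a closed set is too small to offer a useful choice among its future nodes.
\item We assemble the successive increments into a schedule whose gain is nearly the weight collected.
\end{enumerate}
This section proves the lemmas needed for these steps.

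Assumption (G) gives $s=\Theta(N\log c/c)\to\infty$, $qs=\Theta(\log c)$ and $\log N=O(s)$. Hence $N=sc^{1+o(1)}$, and factors $e^{O(s)}$, $N^{O(1)}$ and $(\log c)^{O(s)}$ are all $c^{o(s)}$.

Define the \emph{rarity} of a node by
\begin{equation}
r_i=\min\{1,\log(1/U_i)/\log c\}.
\end{equation}
Then $\pr(r_i\ge u)=c^{-u}$ for $u\in[0,1]$, and $\E c^{r_i}=1+\log c$. By the last condition in (W), replacing $t_i$ by $Q(c^{-r_i})$ changes the total weight of $V$ by $o(s)$ in expectation. We make this replacement from now on. The weights are then uniformly bounded. By the monotonicity of $Q$ and the uniform continuity of $\psi$, they satisfy, uniformly,
\begin{equation}\label{eq:tpsi}
t_i\le\psi(r_i)+o(1).
\end{equation}

\subsection{Closed sets}

Put $T=s(\log c)^{2/3}$, and call a set of nodes \emph{sparse} if it spans at most $T$ edges of $G$. Independent sets, and subsets of sparse sets, are sparse.

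We need two elementary estimates. Let $P$ be a fixed set of at most $5s^2$ pairs, containing $e(P)$ edges. With $\theta=1/\log c$, Markov's inequality applied to $\theta^{e(P)}$ gives
\begin{equation}\label{eq:few}
\pr\big(e(P)\le T\big)\le\theta^{-T}(1-q)^{|P|}\exp\Big(\frac{|P|q\theta}{1-q}\Big)\le c^{-|P|/s+o(s)} .
\end{equation}
Next, let $L$ be fixed and let $z_i>0$ satisfy $\sum_iz_i\le sc^{o(1)}$. With $\theta=\min\{1,s/\sum_iz_i\}$,
\begin{equation}\label{eq:count}
\sum_{|Y|\le Ls}\ \prod_{i\in Y}z_i\le\theta^{-Ls}\exp\Big(\theta\sum_iz_i\Big)\le c^{o(s)} .
\end{equation}
Taking $z_i=1/c$ shows that there are at most $c^{Ls+o(s)}$ sets of size at most $Ls$. With (\ref{eq:few}), the expected number of sparse sets of size $\lceil3s\rceil$ is then at most $c^{3s-9s/2+o(s)}$. Therefore
\begin{equation}\label{eq:3s}
\text{w.h.p.\ every sparse set has at most $3s$ nodes.}
\end{equation}

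An \emph{extension} of a set $C\subseteq V$ is a triple $(l,X,Y)$ with $1\le l\le K$, $X\subseteq C$, $Y\subseteq V\sm C$ and $|X\cup Y|\le3s$. Let $P(X,Y)$ be the set of pairs in $X\cup Y$ that meet $Y$. Define
\begin{equation}
\omega(l,X,Y)=\ind\{X\cup Y\text{ is sparse}\}\;c^{-|Y|+\gamma|Y\cap V_l|+|P(X,Y)|/s},
\qquad Z(C)=\sum_{(l,X,Y)}\omega(l,X,Y),
\end{equation}
where the sum runs over the extensions of $C$. We say that $C$ is \emph{$\delta$-closed} if $Z(C)\le c^{\delta s}$. This property does not depend on the weights. A set fixed in advance is closed w.h.p., but a set chosen by looking at $G$ need not be.

\begin{lemma}[Closure]\label{lem:closure}
Fix $\delta>0$ and $L\ge0$. W.h.p., every set $C$ with $|C|\le Ls$ is contained in a $\delta$-closed set of size at most $(1+3/\delta)Ls$.
\end{lemma}

\begin{proof}
Let $M=\lfloor L/\delta\rfloor+1$. A \emph{chain} consists of a set $C^0$ with $|C^0|\le Ls$ and, for $k=1,\dots,M$, an extension $(l_k,X_k,Y_k)$ of $C^{k-1}$, where $C^k=C^{k-1}\cup Y_k$. Let $\mathcal Z$ be the sum over all chains of $\prod_k\omega(l_k,X_k,Y_k)$.

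Every pair in $P(X_k,Y_k)$ lies in $C^k$ but not in $C^{k-1}$. These $M$ sets of pairs are therefore disjoint, and (\ref{eq:few}) gives, for each chain,
\begin{equation}
\E\prod_k\omega(l_k,X_k,Y_k)\le c^{o(s)}\prod_kc^{-|Y_k|+\gamma|Y_k\cap V_{l_k}|}.
\end{equation}
There are at most $N$ choices for each $l_k$ and at most $2^{(L+3M)s}$ for each $X_k$. The sum over each $Y_k$ is at most $c^{o(s)}$, by (\ref{eq:count}) with $z_i=c^{-1+\gamma\ind\{i\in V_{l_k}\}}$; here $\sum_iz_i\le sc^{o(1)}$ by (S). Summing also over $C^0$, we get $\E\mathcal Z\le c^{Ls+o(s)}$. Since $M\delta>L$, w.h.p.\ $\mathcal Z<c^{M\delta s}$.

Suppose that some $C$ with $|C|\le Ls$ has no closed superset of size at most $|C|+3(M-1)s$. In every chain with $C^0=C$, we then have $Z(C^k)>c^{\delta s}$ for $k=0,\dots,M-1$. Summing over the last extension, then over the one before it, and so on, gives $\mathcal Z>c^{M\delta s}$. So w.h.p.\ no such $C$ exists. Finally, $3(M-1)\le3L/\delta$.
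\end{proof}

\subsection{Computing the average over the unrevealed weights}

In the next lemma the graph is fixed, and $R$ stands for the set of nodes whose weights are not yet known.

\begin{lemma}\label{lem:fresh}
Fix $\delta>0$ and $L\geq0$. Let $G$ satisfy (\ref{eq:3s}), let $C$ be $\delta$-closed with $|C|\le Ls$, let $R\subseteq V$, and let $D\subseteq C\cap R$. The following statements hold with probability $1-o(1)$ over $(U_i)_{i\in R}$, uniformly in $G,C,R,D$.
\begin{enumerate}
\item[(i)] For all $l$, all $X\subseteq C$ and all $Y\subseteq R\sm C$ such that $X\cup Y$ is sparse, with $x=|X|/s$ and $y=|Y|/s$,
\begin{equation}\label{eq:annealed}
\frac1s\sum_{i\in Y}\big(r_i+\gamma\ind\{i\in V_l\}\big)\le y\Big(1-x-\frac y2\Big)+3\delta .
\end{equation}
\item[(ii)] $\sum_{i\in D}(t_i-\psi(0))_+\le\delta s$.
\item[(iii)] Every independent set $I'\subseteq C$ is contained in a sparse set $J\subseteq C$ such that $t(J\cap D)\le p|J\cap D|+\delta s$.
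\end{enumerate}
\end{lemma}

\begin{proof}
(i) Sum $\omega(l,X,Y)\prod_{i\in Y}c^{r_i}$ over the extensions of $C$ with $Y\subseteq R$. The expectation is at most $Z(C)(1+\log c)^{3s}\le c^{\delta s+o(s)}$. So w.h.p.\ every term is at most $c^{2\delta s}$. Taking logarithms and using $|P(X,Y)|/s^2=xy+y^2/2-O(1/s)$ gives (\ref{eq:annealed}).

(ii) By (\ref{eq:tpsi}) and the fact that $r_i\to0$ in probability, $\E(t_i-\psi(0))_+\to0$. Since $|D|\le Ls$, Markov's inequality applies.

(iii) This is a container argument \cite{KW,Samotij}. Let $\Delta=\sqrt{\log c}$. For $S\subseteq C$, let $C_S$ be the set of nodes of $C$ with no neighbor in $S$. Let $J(S)$ be the set of nodes of $C_S$ with fewer than $\Delta$ neighbors in $C_S$. It spans at most $\Delta Ls\le T$ edges, so it is sparse.

Given $I'$, start from $S=\emptyset$. As long as some node of $I'$ has at least $\Delta$ neighbors in $C_S$, add it to $S$. Each step removes at least $\Delta$ nodes from $C_S$, so the process ends with $|S|\le Ls/\Delta$. Since $S\subseteq I'$ and $I'$ is independent, $I'\subseteq C_S$. The stopping rule then gives $I'\subseteq J(S)$.

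There are $e^{o(s)}$ subsets $S$ of $C$ of size at most $Ls/\Delta$, and the sets $J(S)$ do not depend on the weights. For each of them, Hoeffding's inequality shows that $t(J(S)\cap D)>p|J(S)\cap D|+\delta s$ has probability $e^{-\Omega(s)}$. A union bound completes the proof.
\end{proof}

The last lemma converts (\ref{eq:annealed}) into an exact jump.

\begin{lemma}\label{lem:trim}
Let $a\ge0$ and $\tau=\sqrt{6\delta}$. Let the numbers $u_i\in[0,1+\gamma]$, $i\in Y$, satisfy
\begin{equation}\label{eq:hyp}
\frac1s\sum_{i\in Y'}u_i\le y'\Big(1-a-\frac{y'}2\Big)+3\delta\qquad\text{for all }Y'\subseteq Y,\quad y'=|Y'|/s .
\end{equation}
\begin{enumerate}
\item[(i)] At most $\tau s$ elements of $Y$ have $u_i\ge1-a$.
\item[(ii)] With $y=|Y|/s$, there is a jump from level $a$, of length $(y-\tau)_+$, with gain at least $s^{-1}\sum_{i\in Y}\psi_\gamma(u_i)-\tau\psi(1)$. A move of length zero is understood to be omitted.
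\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply (\ref{eq:hyp}) to the set of these elements, which gives $y'^2/2\le3\delta$.

For (ii) we may assume $y>\tau$. Let $v$ be the nonincreasing step function on $(0,y)$ that takes the value $u_i$ on an interval of length $1/s$ for each $i$. The function $h\mapsto h(1-a-h/2)+3\delta-\int_0^hv$ is nonnegative at multiples of $1/s$ and concave between them. It is therefore nonnegative on $[0,y]$. Put $u(a+z)=v(z+\tau)$. For $0<h\le y-\tau$, monotonicity gives
\begin{equation}
\frac1h\int_a^{a+h}u\le\frac1{h+\tau}\int_0^{h+\tau}v\le1-a-\frac{h+\tau}2+\frac{3\delta}\tau=1-a-\frac h2 .
\end{equation}
This is (\ref{eq:jump}), and it also shows that $u\le1$. The discarded interval has length $\tau$ and carries gain at most $\tau\psi(1)$.
\end{proof}

\section{The multi-stage stochastic independent set problem}\label{sec:proofs}

\subsection{Upper bound for an arbitrary policy}\label{sec:upper}

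By conditioning on its random seed we may take the policy to be deterministic. Fix $\eta>0$, put $m=\lfloor3/\eta\rfloor+1$, and then fix $\delta>0$ and $\tau=\sqrt{6\delta}$. Let $L_0=0$ and $L_j=(1+3/\delta)(L_{j-1}+3)$. We fix a graph that satisfies (\ref{eq:3s}) and the conclusion of Lemma \ref{lem:closure} for $L=0,L_0+3,\dots,L_{m-1}+3$. W.h.p.\ $G$ is such a graph.

\emph{Checkpoints.} Let $\sigma_0=0$. Let $\sigma_j$ be the first stage by the end of which at least $\eta s$ nodes have been selected after stage $\sigma_{j-1}$, with $\sigma_j=K$ if there is no such stage. These are stopping times, and $\sigma_m=K$ because $|I|\le3s$. Let $R_j$ be the union of the stages after $\sigma_j$.

Let $C_0=\emptyset$, which is closed by the case $L=0$ of Lemma \ref{lem:closure}. Let $C_j$ be a smallest closed set containing $C_{j-1}\cup(I\sm R_j)$, with ties broken by a fixed rule. By induction $|C_j|\le L_js$. Put $D_j=(C_j\sm C_{j-1})\cap R_j$ for $j\geq1$, and $D_0=\emptyset$.

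The sets $C_j,R_j,D_j$ are determined at the end of stage $\sigma_j$. Given the history up to that time, the $U_i$ with $i\in R_j$ are still i.i.d.\ uniform. So w.h.p.\ the conclusions of Lemma \ref{lem:fresh} hold for $(C_j,R_j,D_j)$ for all $j=0,\dots,m$. The rest of the argument is deterministic.

\emph{Increments.} Put
\begin{equation}
a_j=|I\cap C_j|/s,\qquad B_j=I\cap(C_j\sm C_{j-1}).
\end{equation}
The sets $B_1,\dots,B_m$ partition $I$. Moreover $B_j\subseteq R_{j-1}$, because $I\sm R_{j-1}\subseteq C_{j-1}$. Split $B_j$ into $B_j^-$, $B_j^0$ and $B_j^+$, according to whether the stage of a node is before, equal to, or after $\sigma_j$. Then $|B_j^-|<\eta s$ and $B_j^+\subseteq D_j$.

Apply Lemma \ref{lem:fresh}(i) at checkpoint $j-1$, with $X=I\cap C_{j-1}$ and $l=\sigma_j$. It shows that (\ref{eq:hyp}) holds with
\begin{equation}\label{eq:use}
a=a_{j-1},\qquad u_i=r_i+\gamma\ind\{i\in V_{\sigma_j}\},
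\end{equation}
for every $Y\subseteq R_{j-1}\sm C_{j-1}$ such that $X\cup Y$ is sparse. In particular it holds for $Y=B_j$. It remains true if some of the $u_i$ are replaced by $0$.

Let $j^*$ be the largest $j\le m$ with $a_{j-1}<1$. We build a schedule by considering three cases.

\emph{Case $j<j^*$.} Here $a_j<1$. From level $a_{j-1}$, make the jump given by Lemma \ref{lem:trim}(ii) for $Y=B_j^0$. For these nodes $\psi_\gamma(u_i)=\psi(r_i)$, so by (\ref{eq:tpsi}) the gain is at least $t(B_j^0)/s-\tau\psi(1)-o(1)$. Then make a greedy move up to level $a_j$. Its length is at least $(|B_j^-|+|B_j^+|)/s$, and its gain per unit length is at least $\psi(1-a_j)\geq\psi(0)$. On the other hand, Lemmas \ref{lem:trim}(i) and \ref{lem:fresh}(ii) give
\begin{align}
t(B_j^-)&\le\psi(1-a_{j-1})|B_j^-|+\tau\psi(1)s+o(s),\\
t(B_j^+)&\le\psi(0)|B_j^+|+\delta s .
\end{align}
If $g_j$ is the total gain of the two moves, it follows that
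\begin{equation}\label{eq:case1}
t(B_j)/s\le g_j+\eta\big[\psi(1-a_{j-1})-\psi(1-a_j)\big]+2\tau\psi(1)+\delta+o(1).
\end{equation}

\emph{Case $j=j^*$.} Apply Lemma \ref{lem:fresh}(iii) at checkpoint $j$ to $I'=I\cap C_j$. It gives a sparse set $J\supseteq I'$ with
\begin{equation}
t(B_j^+)\le t(J\cap D_j)\le p|J\cap D_j|+\delta s .
\end{equation}
Take $Y=B_j^0\cup(J\cap D_j)$. This is a subset of $R_{j-1}\sm C_{j-1}$, and $X\cup Y\subseteq J$ is sparse. So (\ref{eq:hyp}) holds with $u_i=r_i+\gamma$ on $B_j^0$ and $u_i=0$ on $J\cap D_j$. End the schedule with the jump given by Lemma \ref{lem:trim}(ii), and call its gain $g_j$. Since $\psi_\gamma(0)\ge p$ and $|B_j^-|<\eta s$,
\begin{equation}\label{eq:case2}
t(B_j)/s\le g_j+(\eta+\tau)\psi(1)+\delta+o(1).
\end{equation}

\emph{Case $j>j^*$.} Here $a_{j-1}\ge1$, so Lemma \ref{lem:trim}(i) gives $|B_j|\le\tau s$. Hence $t(B_j)/s\le\tau\psi(1)+o(1)$.

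Now sum over $j$. The brackets in (\ref{eq:case1}) telescope to at most $\psi(1)$, and $\sum_{j\le j^*}g_j\le\Phi$. Thus w.h.p.
\begin{equation}
t(I)/s\le\Phi+2\eta\psi(1)+m\big(2\tau\psi(1)+\delta\big)+o(1).
\end{equation}
Since $m$ depends only on $\eta$, choosing first $\eta$ and then $\delta$ small gives $t(I)\le(\Phi+\varepsilon)s$ w.h.p.

\subsection{An asymptotically optimal policy}\label{sec:lower}

Jumps are realized by the following form of Frieze's argument \cite{Frieze}.

\begin{lemma}\label{lem:second}
Fix positive numbers $b_1,\dots,b_n$ and $h_1,\dots,h_n$ such that
\begin{equation}\label{eq:subset}
\sum_{k\in S}b_kh_k>\frac12\Big(\sum_{k\in S}b_k\Big)^2\qquad\text{for every nonempty }S\subseteq\{1,\dots,n\}.
\end{equation}
Let $A_1,\dots,A_n$ be fixed disjoint sets of nodes with $|A_k|\ge sc^{h_k}$. Let $H$ be a largest independent subset of $\bigcup_kA_k$ having at most $n_k=\lfloor b_ks\rfloor$ nodes in each $A_k$. Then $|H\cap A_k|/s\to b_k$ in probability for each $k$.
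\end{lemma}

\begin{proof}
There is $\xi>0$ such that
\begin{equation}\label{eq:xi}
\sum_kh_ky_k-\frac12\Big(\sum_ky_k\Big)^2\ge\xi\sum_ky_k\qquad\text{whenever }0\le y_k\le b_k .
\end{equation}
Indeed, the difference of the two sides is concave, and by (\ref{eq:subset}) it is nonnegative at the corners of the box when $\xi$ is small.

Let $\mathcal N$ count the independent subsets of $\bigcup_kA_k$ with exactly $n_k$ nodes in each $A_k$. Two independent uniform $n_k$-subsets of $A_k$ share $j_k$ nodes with probability at most $\binom{n_k}{j_k}(b_kc^{-h_k})^{j_k}$. By (\ref{eq:xi}) with $y_k=j_k/s$,
\begin{equation}
\frac{\E\mathcal N^2}{(\E\mathcal N)^2}\le\sum_{j_1,\dots,j_n}c^{(\sum_kj_k)^2/(2s)}\prod_k\binom{n_k}{j_k}(b_kc^{-h_k})^{j_k}\le\prod_k(1+b_kc^{-\xi})^{n_k}=e^{o(s)} .
\end{equation}
Hence $\pr(|H|\ge n_*)\ge e^{-o(s)}$, where $n_*=\sum_kn_k$.

View $G$ as a product of independent coordinates, one for each node, listing its edges to nodes of smaller index. Changing one coordinate changes $|H|$ by at most one, and the event $|H|\ge b$ can be certified by $b$ coordinates. For such a variable, Talagrand's inequality \cite[Theorem 7.7.1]{AS} states that $\pr(|H|\le b-\lambda\sqrt b)\,\pr(|H|\ge b)\le e^{-\lambda^2/4}$. With $b=n_*$ and $\lambda=\varepsilon\sqrt{n_*}$, this gives $\pr(|H|\le(1-\varepsilon)n_*)\to0$.
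\end{proof}

Take a schedule with gain at least $\Phi-\varepsilon$. We first discretize it. Subdivide each greedy move into short ones, and credit a short move from $a$ to $a'$ with the gain $(a'-a)\psi(1-a')$. In each jump, round $u-\gamma$ down to a fine grid where $u\ge\gamma$, and replace $u$ by $0$ elsewhere. This preserves monotonicity and (\ref{eq:jump}). By continuity of $\psi$ we can keep the credited gain at least $\Phi-2\varepsilon$. Let $m$ now denote the number of moves.

Each move is carried out in its own \emph{block} of nodes. If $\gamma>0$, every stage has $o(N)$ nodes, and we cut the sequence of stages into $m$ consecutive blocks of $(1+o(1))N/m$ nodes. The \emph{head} of a block is its first stage. If $\gamma=0$, the blocks are $m$ nearly equal parts of $V_1$, and each block is its own head. In both cases a block has $sc^{1-o(1)}$ nodes. If $\gamma<1$, its head has at least $sc^{1-\gamma-o(1)}$ nodes.

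Fix $\theta\in(0,1)$, and then a sufficiently small $\zeta>0$. A move from $a$ to $a'$ will select at most $\theta(a'-a)s$ nodes. It will use only the weights in its block and the pairs joining this block to itself or to earlier blocks. These are independent of everything used before.

\emph{Greedy move from $a$ to $a'$.} Scan the block in order of arrival. Accept each node that has $r_i\ge1-a'+\zeta$ and no selected neighbor, until $\lfloor\theta(a'-a)s\rfloor$ nodes have been accepted. At most $\theta a's$ nodes are selected at any time. So, given the history of the scan, each node is accepted with probability at least $c^{-1+(1-\theta)a'-\zeta}$ until the quota is filled. For $\zeta<(1-\theta)a'$, comparison with a binomial variable shows that it is filled w.h.p. Each accepted node has weight at least $\psi(1-a')-o(1)$.

\emph{Jump from $a$ to $a'$.} Let $u$ take the distinct values $u_1,\dots,u_n<1$ on intervals of lengths $b_1,\dots,b_n>0$. We define sets $A_k$ consisting of nodes with no selected neighbor. If $u_k\ge\gamma$, let $A_k$ consist of such nodes in the head with
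\begin{equation}
u_k-\gamma+\zeta\le r_i<u_k-\gamma+2\zeta .
\end{equation}
If $u_k=0<\gamma$, let $A_k$ consist of such nodes in the rest of the block. For small $\zeta$ these sets are disjoint. They are known when the head arrives, and they do not depend on the edges inside the block.

Given the earlier moves, $|A_k|$ is binomial with mean at least $sc^{1-\theta a-u_k-\zeta-o(1)}$. Put $h_k=1-\theta a-u_k-2\zeta$. For a nonempty $S$ write $b_S=\sum_{k\in S}b_k$. Monotonicity of $u$ and (\ref{eq:jump}) give
\begin{equation}
\sum_{k\in S}b_ku_k\le\int_a^{a+b_S}u\le b_S\Big(1-a-\frac{b_S}2\Big).
\end{equation}
If $4\zeta<(1-\theta)\min_kb_k$, it follows that $\sum_{k\in S}b_kh_k\ge b_S(b_S/2-2\zeta)>\theta b_S^2/2$. So the numbers $\theta b_k$ and $h_k$ satisfy (\ref{eq:subset}). In particular $h_k>0$, and w.h.p.\ $|A_k|\ge sc^{h_k}$ for all $k$.

When the head arrives, the policy computes the set $H$ of Lemma \ref{lem:second} for the sizes $\theta b_k$, and then selects the nodes of $H$ as they come. If $u_k\geq\gamma$, each node of $H\cap A_k$ has weight at least $\psi(u_k-\gamma)-o(1)$. The nodes of $H$ outside the head were chosen independently of their weights, so w.h.p.\ they contribute $p$ each on average, up to a total error $o(s)$.

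Altogether the policy collects at least $(\theta(\Phi-2\varepsilon)-o(1))s$ w.h.p., where $\theta<1$ and $\varepsilon>0$ are arbitrary. Both high-probability statements of Theorem \ref{thm:main} are now proved. On the event (\ref{eq:3s}), $t(I)/s$ is bounded. Applying Markov's inequality to the conditional failure probabilities given $G$, for an optimal policy and for the policy just constructed, yields $W^*(G)/s\to\Phi$ in probability. \qed

\subsection{Solving the variational problem}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
(a) Write $f(\phi)=2(1-\gamma\phi)(p+(1-p)\phi)$. Every move gains at most $1$ per unit length, so a schedule that ends with a greedy move gains at most $1$. Suppose instead that it ends with a jump from level $a$, of length $b$, and that $u\ge\gamma$ on a fraction $\phi$ of this jump. By (\ref{eq:jump}), $b\le2(1-a-\gamma\phi)$. The total gain is therefore at most
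\begin{equation}
a+2(1-a-\gamma\phi)\big(p+(1-p)\phi\big).
\end{equation}
This is affine in $a\in[0,1-\gamma\phi]$, with values $f(\phi)$ and $1-\gamma\phi$ at the endpoints. Hence $\Phi\le\max\{1,F\}$.

A single greedy move gains $1$. Suppose that $F>1$, and let $\phi$ maximize $f$. Put $b=2(1-\gamma\phi)$ and $b_1=\phi b$, and let $u=\gamma$ on $(0,b_1)$ and $u=0$ on $[b_1,b)$. The gain is at least $f(\phi)$, and it remains to check (\ref{eq:jump}). The integral in (\ref{eq:jump}) is concave on each of the two intervals, and vanishes at $y=0$ and $y=b$. If it were negative at $y=b_1$, we would have $0<b_1<b$ and $\int_{b_1}^b(1-z)\,dz>0$, that is, $b_1+b<2$. Then $b_1<1$ and
\begin{equation}
F=b_1+p(b-b_1)\le b_1+2p(1-b_1).
\end{equation}
The right side is at most $1$ if $p\le1/2$, and less than $2p=f(0)$ if $p>1/2$. Both are impossible, so $u$ defines a jump.

For $\gamma>0$ and $p<1$, the concave quadratic $f$ is stationary at $\phi=\frac1{2\gamma}-\frac p{2(1-p)}$. Restricting this to $[0,1]$ gives (\ref{eq:phase}); if $\gamma=0$ or $p=1$, then $F=2$. For $p>1/2$ we have $F\ge2p>1$. For $p\le1/2$, $F$ is strictly decreasing in $\gamma$, and solving $(1-p+\gamma p)^2=2\gamma(1-p)$ gives (\ref{eq:gammac}).

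(b) When $\gamma=1$, a jump gains $p\le\psi(0)$ per unit length. So every jump other than the last move can be replaced by a greedy move without loss. A final jump from level $a$ has length at most $2(1-a)$, and $u=0$ attains this. Thus
\begin{equation}
\Phi=\max_{0\le a\le1}\Big\{\int_0^a\psi(1-z)\,dz+2p(1-a)\Big\},
\end{equation}
which is the stated integral because $\psi$ is nondecreasing.

(c) Set $u(z)=1-z$ on the greedy moves. A schedule ending at level $b$ then gains $\int_0^b\psi(u)$ and has $\int_0^bu\le b(1-b/2)$. Jensen's inequality gives the upper bound. A single jump with $u\equiv1-b/2$ attains it.
\end{proof}

\subsection{Adaptive order and hidden edges}

\begin{proof}[Proof of Theorem \ref{thm:variants}]
(a) The lower bound follows by using a fixed order. For the upper bound, define $Z(C)$ using the partition of $V$ into single nodes, with $\gamma=1$. This definition does not depend on the order of the nodes. In Section \ref{sec:upper}, let $V_{\sigma_j}$ consist of the node inspected at time $\sigma_j$, and let $R_j$ be the set of nodes not yet inspected. Their weights are still i.i.d.\ given the history, and Lemma \ref{lem:fresh}(i) holds for all $l$ at once. The proof is therefore unchanged.

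(b) We run the argument of Section \ref{sec:upper} with sparse and closed sets defined in terms of $G$, and with the revealed part of $G'$ included in the history. At time $\sigma_j$, no pair inside $D_j$ has been revealed. The conditional probability that $D_j$ contains $\lceil\delta s\rceil$ nodes independent in $G'$ is thus at most
\begin{equation}
2^{L_js}\exp\Big(-\kappa q\binom{\lceil\delta s\rceil}2\Big)=2^{L_js}e^{-\Omega(\kappa s\log c)}\to0 .
\end{equation}
So w.h.p.\ $|B_j^+|\le\delta s$ for all $j$. In the case $j=j^*$ we may then take $Y=B_j^0$, at an extra cost of at most $\delta\psi(1)+o(1)$ in (\ref{eq:case2}). Every jump in the resulting schedule has $u\ge\gamma$, so its gain does not involve $p$. This proves the upper bound.

Conversely, when $p$ is replaced by $0$, the final part of a jump on which $u<\gamma$ gains nothing. We delete that part if the jump is the last move, and replace it by a greedy move otherwise. The policy of Section \ref{sec:lower} then looks only at pairs of nodes that have already arrived. So it can be run on $G\cup G'$, which is an Erd\H{o}s--R\'enyi graph with edge probability $(1+o(1))q$. This changes $s$ by a factor $1+o(1)$ and leaves $\gamma$ and $\psi$ unchanged. The value for unit weights is Theorem \ref{thm:explicit}(a) with $p=0$.
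\end{proof}

\section{Comparison with other algorithms}\label{sec:comparison}

\subsection{Comparison with local message passing}

Here we take $N\to\infty$ and then $c\to\infty$. The stages are assigned uniformly at random, and $K$ and $Q$ depend only on $c$. An algorithm is \emph{local} if the decision at a node is a function of a ball around it, labeled with the stages, the $U_i$ and i.i.d.\ random seeds. The radius and the function may depend on $c$ but not on $N$. This includes message passing with a bounded number of local updates per stage, followed by a local rounding. We even allow the algorithm to see future weights.

\begin{proposition}\label{prop:local}
Under (W), every local algorithm that outputs an independent set satisfies
\[
\limsup_{c\to\infty}\ \limsup_{N\to\infty}\ \E\,t(I)/s\le\Pg .
\]
\end{proposition}

\begin{proof}
We use the theorem of Rahman and Vir\'ag \cite[Theorem 4.1]{RV}: a factor of i.i.d.\ independent set on the Poisson--Galton--Watson tree of mean degree $\lambda$ has density at most $(1+o(1))\log\lambda/\lambda$ as $\lambda\to\infty$.

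Fix $u\in[0,1)$. The nodes with $r_i\ge u$ have density $c^{-u}$. In the local limit of $G$, the component of such a node in the subgraph that they induce is a Poisson--Galton--Watson tree with $\lambda=c^{1-u}$. Attach to each node of this component its own labels and the labeled subtrees that hang from it outside the component. These data are i.i.d.\ and independent of the component. So the restriction of $I$ to the component is a factor of i.i.d.\ independent set, and
\begin{equation}
\E\,|\{i\in I:r_i\ge u\}|\le(1+o(1))\,Nc^{-u}\,\frac{\log c^{1-u}}{c^{1-u}}=(1-u+o(1))s .
\end{equation}
Apply this at $u=0,1/n,\dots,(n-1)/n$, and sum by parts using (\ref{eq:tpsi}). This gives $\E\,t(I)/s\le\frac1n\sum_{k=1}^n\psi(k/n)+o(1)$. Now let $n\to\infty$.
\end{proof}

The value $\Pg$ is reached, up to any $\varepsilon$, by the linear-time policy of Section \ref{sec:lower} for a single greedy move from $0$ to $1$. There is thus a dichotomy. If $\Phi=\Pg$, this greedy policy is asymptotically optimal among all policies. If $\Phi>\Pg$, every local algorithm falls short of the optimum by a factor of at least $\Phi/\Pg$. In the bounded case the first alternative is exactly the region (\ref{eq:gammac}).

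\subsection{Comparison with the mean-value heuristic}

The baseline in \cite{ABRZ}, which is called ``greedy'' there, works differently. At each stage it replaces the unknown weights by their means, solves the resulting deterministic problem, and implements the decisions for the current stage.

\begin{proposition}\label{prop:mean}
Assume (G) and (S). In the bounded case, if $\Phi>1$ and the deterministic problems are solved exactly, the mean-value heuristic has expected weight $(\Phi-o(1))s$.
\end{proposition}

\begin{proof}
Let $M_l$ be the weight selected up to stage $l$, plus $p$ times the number of later nodes in the plan computed at stage $l$. That plan is still feasible at stage $l+1$, so $\E M_{l+1}\ge\E M_l$. By the proof of Theorem \ref{thm:explicit}(a), the optimal schedule is a single jump from level $0$. Section \ref{sec:lower} realizes it by a plan made at stage $1$, so $M_1\ge(\Phi-o(1))s$ w.h.p. Finally $M_K=t(I)$, and Theorem \ref{thm:main} gives the matching upper bound.
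\end{proof}

In the bounded case, then, one of two simple rules is optimal to leading order at every point of the phase diagram. Where $\Phi>1$, however, the optimal rule has to find an independent set larger than the greedy one by a constant factor, which is the task posed by Karp.

\section{Conclusion}

We have evaluated the nested optimum (\ref{eq:W}) to leading order on random graphs of large degree, for i.i.d.\ weights with regular tails and any number of stages of comparable size. Its value results from a competition between adapting to the weights and exploiting the global structure of the graph. To beat the greedy algorithm, a policy must commit to many nodes at once, and it then pays either for confining them to one stage or for not knowing their weights. When both prices are high enough, full knowledge of the graph and unlimited computation give no leading-order advantage.

The results are asymptotic in $c$. They do not contradict the gains that \cite{ABRZ} observed at small degree, where corrections that we neglect are important, and they say nothing about the two-stage matching problem studied there. Our upper bound also gives only a success probability $o(1)$, which is weaker than the quantitative estimate that \cite{GKW} obtain in their model. It would be interesting to know the optimum at fixed $c$, and whether closed sets can be used for multi-stage satisfiability and spin glass problems.

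\end{document}
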